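# The Exact Price of Forward and Backward Adaptation for Sources Driven by a Gaussian Parameter Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subband coders adapt to local statistics by sending them (forward adaptation) or by estimating them from decoded data (backward adaptation). We determine how much any lossy code must lose by not knowing these statistics. The $n$ coefficients are independent given a stationary Gaussian parameter field on a $d$-dimensional torus, whose spectrum decays with power $2\beta>d$. For a finite reproduction alphabet, under smoothness and non-degeneracy conditions, the least excess Lagrangian cost is $(C+o(1))n^{d/2\beta}$ at every slope of the rate-distortion curve. The constant $C$ is explicit and involves a projected Fisher information. If the encoder may search over the whole block, a forward code and a backward code both attain it. The result also holds for conditionally Gaussian coefficients under squared error with unrestricted reproductions. For a scalar parameter of Brownian roughness on a line, and under further regularity, we find the exact price of recursive backward estimators. Unless the update is a function of the source sample alone, this price is unchanged when the sign of the update is reversed.

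*Index terms:* Adaptive quantization, composite source, rate-distortion function, Fisher information, Gaussian random field, side information.

## 1 Introduction

Wavelet coefficients of images are commonly modeled as independent variables whose scale, and sometimes shape, changes slowly with position (cf. [16]). A forward adaptive coder describes the local parameters to the decoder. A backward adaptive coder infers them from earlier reproductions (cf. [12], [20]). The same choice appears in learned image coders, as hyperpriors and context models (cf. [19]).

Jörnsten and Yu [13] asked why very different adaptation methods perform almost equally well. For Generalized Gaussian (GG) data they found that the quantizer with least distortion nearly maximizes the Fisher information of its output. They also showed that direct estimates of a quantizer converge at the parametric rate. These analyses treat i.i.d. batches and particular coders. They leave open how much must be lost when the statistics do vary, and whether either kind of adaptation reaches that limit.

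The classical bounds on this loss come from the theory of composite sources (cf. [3]). Gray [10] placed it between zero and the mutual information of the parameters and the data. Limit theorems for slow variation (cf. [8]) concern the leading term of the cost, which does not show the loss. Finer results in lossy coding concern a fixed unknown source (cf. [4], [14], [17], [18], [23]), or bound the loss by a constant per sample ([6]). In lossless coding the loss is the mutual information itself, and is governed by a log-determinant of Fisher information (cf. [1], [5], [21]). We know of no matching bounds for lossy coding of a varying source, apart from cases that reduce to the lossless one through the Shannon lower bound.

We give such bounds for Gaussian parameter fields with power-law spectra and finitely many reproduction levels. The relevant Fisher information is in general neither that of the raw data nor that of the quantized data, but lies between the two. The main step is a converse that holds for all codes. A forward code and a backward code, both with unrestricted encoder search, meet it.

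We then vary the estimator, for a regular one-parameter model on a line. The exact price of a recursive backward rule splits into a factor for its step size and a factor for its form. Encoder search can compensate for a poor form, even for an estimator that moves in the wrong direction.

Section 2 states the optimal price and Section 3 treats recursive estimators. Section 4 applies the results to subband models, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Optimal Adaptive Quantization

Let $\theta(z)\in\mathbb R^k$ be a field on the torus $\mathbb R^d/\mathbb Z^d$. Its components are independent, centered and Gaussian, each with covariance $\sum_{m\in\mathbb Z^d}S(m)e^{2\pi i m\cdot(z-z')}$. We assume

$$S(m)>0,\qquad S(m)|2\pi m|^{2\beta}\to\sigma^2>0\ \text{ as } |m|\to\infty,\qquad \alpha=\frac d{2\beta}\in(0,1).$$

Such a field has continuous paths. There are $n=N^d$ sites $t\in\{1,\dots,N\}^d$, and $\theta_t=\theta(t/N)$. Given the field, the coefficients $X_t$ are independent with densities $p_{\theta_t}$.

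The reproduction alphabet has $L$ levels. The distortion $\rho(x,y)\in[0,\infty]$ is normalized so that $\min_y\rho(x,y)=0$. A code maps $X=(X_t)$ to a word of a prefix code, which determines $Y=(Y_t)$. Logarithms are natural and lengths are in nats. For a fixed slope $s>0$ the *cost* of a code is

$$E\Big[\text{length}+s\sum_t\rho(X_t,Y_t)\Big].$$

The infimum $C_n^*$ of the cost over all codes is at least

$$\mathcal J(X)=\min_{P_{Y|X}}\Big\{I(X;Y)+sE\sum_t\rho(X_t,Y_t)\Big\}.$$

Put $\kappa_y(x)=e^{-s\rho(x,y)}$, and $Z_q=\sum_yq(y)\kappa_y$ for a probability vector $q$. For known $\theta$ the rate-distortion Lagrangian is (cf. [3])

$$J(\theta)=\min_q\,-E_\theta\log Z_q(X).$$

Let $q_\theta$ be the minimizer and $Z_\theta=Z_{q_\theta}$. This is a lossy likelihood in the sense of [11], [14]. The benchmark, for a field known at both ends, is $nEJ(\theta(0))$. We assume the following for some $c>0$ and all $\theta$.

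**(A1)** The map $\theta\mapsto p_\theta\in L^1$ is continuously differentiable, with bounded derivative.

**(A2)** The eigenvalues of the matrix $(E_\theta\kappa_y\kappa_{y'})_{y,y'}$ are at least $c$.

**(A3)** $Z_\theta(x)\ge c$ for all $x$.

Condition (A2) makes $q_\theta$ unique, and (A3) is automatic for bounded distortion. The support of $q_\theta$ may change with $\theta$. Below, $c$ and $C$ denote positive constants that may change from line to line. Define

$$W_\theta(x|y)=\frac{p_\theta(x)\kappa_y(x)}{Z_\theta(x)},\qquad M_y(\theta)=\int W_\theta(\cdot|y),\qquad D(\theta,a)=E_\theta\log\frac{Z_\theta}{Z_a}.$$

Call $\theta$ *regular* if $q_\theta$ is differentiable there. At such a point put

$$\psi_\theta=\nabla_\theta\log Z_\theta,\qquad I_s(\theta)=E_\theta\,\psi_\theta\psi_\theta^T .$$

**Proposition 2.1** *Assume (A1)–(A3).*

*(i) $M_y(\theta)\le1$, with equality if $q_\theta(y)>0$.*

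*(ii) The maps $\theta\mapsto q_\theta$ and $\theta\mapsto W_\theta(\cdot|y)\in L^1$ are Lipschitz, and $c|q_a-q_\theta|^2\le D(\theta,a)\le C|a-\theta|^2$. Hence almost every $\theta$ is regular, and $\psi$ is bounded.*

*(iii) At a regular point, the components of $\psi_\theta$ have mean zero and lie in $\mathcal V_\theta=\mathrm{span}\{\kappa_y/Z_\theta:q_\theta(y)>0\}$. Moreover,*

$$\int f\,\nabla p_\theta=E_\theta f\psi_\theta\quad(f\in\mathcal V_\theta),\qquad D(\theta,\theta+e)=\tfrac12e^TI_s(\theta)e+o(|e|^2).$$

**Proof:** Part (i) is the Kuhn–Tucker condition. By (A2) and $Z_q\le1$, the function $-E_\theta\log Z_q$ is strongly convex in $q$. Thus

$$c|q_a-q_\theta|^2\le D(\theta,a)\le D(\theta,a)+D(a,\theta)=\int(p_\theta-p_a)\log\frac{Z_\theta}{Z_a}\le C|a-\theta|\,|q_a-q_\theta|,$$

which gives (ii).

At a regular point, $\nabla q_\theta(y)$ vanishes off the support and sums to zero. For $y$ in the support, $M_y=1$ near $\theta$. Differentiating this equation gives the first identity in (iii). Finally,

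$$D(\theta,a)=\sum_yq_a(y)(1-M_y(\theta))+\tfrac12E_\theta(Z_a/Z_\theta-1)^2+O(|a-\theta|^3).$$

The sum vanishes for $a$ near $\theta$, because $M_y(\theta)<1$ then implies $M_y(a)<1$ and so $q_a(y)=0$. ∎

**Remark 2.1** Suppose the Fisher information $I_c$ of the raw data is finite. By (iii), $\psi_\theta$ is the projection of the score on $\mathcal V_\theta$. Let $I_q$ be the Fisher information in the output of the optimal test channel $q_\theta(y)\kappa_y(x)/Z_\theta(x)$, with the channel held fixed. Then $I_q=\mathrm{Cov}\,E[\psi_\theta|Y]$, so $I_q\le I_s\le I_c$.

To build codes we use the Poisson representation of Li and El Gamal [15]. For a channel $P_{A|X}$ and a law $Q$, it selects an index $i$ in a shared i.i.d. sample from $Q$. The selected element has conditional law $P_{A|X}$, and $E\log i\le E\,\mathrm{KL}(P_{A|X}\|Q)+O(1)$. We send $i$ with an Elias code and fix the shared randomness at a value that is no worse than average. Each cost below that is $O(n)$ is then attained by a deterministic code, up to $O(\log n)$.

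Let $\Pi$ be the law of $(\theta_t)$. A **forward** code first sends a model $a=(a_t)$ from a codebook drawn from $\Pi$. It then codes $X$ with a codebook drawn from $\prod_tq_{a_t}$. Its cost is

$$E\,\mathrm{KL}(P_{a|X}\|\Pi)-E\sum_t\log Z_{a_t}(X_t).\tag{1}$$

A **backward** code sends no model. Its codewords are generated by a rule $Q(y_t|\text{earlier reproductions})$, and its cost is

$$C(Q)=-E\log\sum_yQ(y)\prod_t\kappa_{y_t}(X_t).\tag{2}$$

This equals the minimum over channels of $E\,\mathrm{KL}(P_{Y|X}\|Q)+sE\sum_t\rho(X_t,Y_t)$. The *Bayes rule* is $Q(y)=\int\prod_tq_{a_t}(y_t)\,\Pi(da)$. At each site it uses the posterior mean of $q_{a_t}$ given the earlier reproductions.

**Theorem 2.1** *Under (A1)–(A3), as $N\to\infty$,*

$$C_n^*=nEJ(\theta(0))+c_{d,\beta}\,(\sigma^2n)^\alpha\,E\,\mathrm{tr}\big[I_s(\theta(0))^\alpha\big]+o(n^\alpha),\qquad c_{d,\beta}=\frac{\pi\,\omega_d}{2(2\pi)^d\sin\pi\alpha},\tag{3}$$

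*where $\omega_d$ is the volume of the unit ball. The same expansion holds for $\mathcal J(X)$, for the least forward cost (1), and for the backward cost (2) of the Bayes rule.*

**Proof:** See Appendix, parts A and B.

**Remark 2.2** Both codes use only the distributions $q_a$ that are optimal for a known parameter. Redesigning the quantizer to help estimation therefore gains nothing at order $n^\alpha$. Neither does combining forward and backward adaptation.

## 3 Recursive Backward Adaptation

Practical coders use simpler estimates than the Bayes rule. Let $d=k=\beta=1$ and $\varepsilon=n^{-1/2}$. The parameter then moves like a random walk with steps of size $\sigma\varepsilon$, and the second term of (3) is $\frac12\sigma\sqrt n\,E\sqrt{I_s}$.

Take a bounded function $u_a(y)$, twice continuously differentiable in $a$, with $\sum_yq_a(y)u_a(y)=0$. Define

$$Q_u(y_t|y_1,\dots,y_{t-1})=q_{a_t}(y_t),\qquad a_{t+1}=a_t+\varepsilon\,u_{a_t}(y_t).$$

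This covers recursive maximum likelihood, moment matching, and multiplier rules of Jayant's type (cf. [9], [12]). We assume that $a_1$ depends only on the field and that $a_1-\theta_1\to0$. A header of $O(\log n)$ nats suffices to name such a value.

**(A4)** The map $\theta\mapsto p_\theta\in L^1$ is three times continuously differentiable. Each $q_\theta(y)$ is identically zero or bounded away from zero. Also $I_s>0$, and $\theta\mapsto q_\theta$ is a homeomorphism onto its image.

By the implicit function theorem, $q_\theta$ is then three times continuously differentiable. With $(X,Y)$ distributed as $q_\theta(y)W_\theta(x|y)$, define the following functions of $\theta$:

$$U=E\,u_\theta(Y)^2,\qquad b=E\,u_\theta(Y)\psi_\theta(X),\qquad w=E\,\mathrm{Var}(u_\theta(Y)|X).$$

Here $U$ is the squared step size and $b$ is the restoring force of the estimator. The quantity $w$ measures how freely the encoder can influence the estimate. Let $C(Q_u|\theta)$ denote (2) with the expectation taken given the field.

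**Theorem 3.1** *Assume (A1)–(A4), and that at each $\theta$ either $w>0$ or $b>0$. Then, in probability,*

$$\frac{C(Q_u|\theta)-\sum_tJ(\theta_t)}{\sqrt n}\ \longrightarrow\ \int_0^1\frac{I_s\,(\sigma^2+U)}{4\sqrt{b^2+I_sw}}\,(\theta(z))\,dz .\tag{4}$$

**Proof:** See Appendix, part C.

For $w=0$ the integrand is the familiar tracking error of stochastic approximation (cf. [2]), weighted by $I_s/2$. The new term $I_sw$ comes from the encoder's search.

**Corollary 3.1** *The integrand in (4) equals*

$$\frac{\sigma\sqrt{I_s}}2\cdot\frac12\Big(\frac\sigma{\sqrt U}+\frac{\sqrt U}\sigma\Big)\cdot\frac1{\sqrt{\mathrm{eff}}},\qquad \mathrm{eff}=\frac{b^2/I_s+w}{U}.$$

*If $\varrho$ is the maximal correlation of $X$ and $Y$, then $1-\varrho^2\le\mathrm{eff}\le1$. For $u_a$ proportional to $\partial_a\log q_a$ and $U=\sigma^2$, both of the last two factors equal one, and the mean of the limit (4) is the optimal constant of Theorem 2.1. If $w>0$ everywhere, then $u$ and $-u$ have the same limit.*

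**Proof:** The factorization is algebra. With $v=E[u_\theta(Y)|X]$ we have $U=w+Ev^2$, so $\mathrm{eff}=1-E(v-b\psi_\theta/I_s)^2/U$. This last expectation is at most $Ev^2\le\varrho^2U$. It is zero for $u=\partial_\theta\log q_\theta$, since then $v=\psi_\theta$. Finally, $b$ enters (4) only through $b^2$. ∎

A step size that is wrong by a factor of two thus raises the price by one quarter. The form of the estimator, however inefficient, raises it by a factor of at most $(1-\varrho^2)^{-1/2}$.

## 4 Subband Models

*A fixed scalar quantizer.* Let $\rho(x,y)$ be $0$ if $x$ is in bin $y$ and $\infty$ otherwise, with bin probabilities bounded below. The cost is the length of the coded bin indices, and backward coding is adaptive arithmetic coding. Here $I_s$ is the quantized Fisher information $I_q$ of [13], and $w=0$. The quantity eff is the usual efficiency of the moment estimator based on $u$, relative to maximum likelihood. This is the lossless case of our results.

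*GG coefficients under squared error.* Let the scale and the shape $\nu$ be smooth functions of $\theta$ with bounded derivatives and values in compact ranges. Fix distinct real levels. Then (A1) holds, and (A2) follows from linear independence and compactness. If the density is truncated to a bounded interval, (A3) holds for every shape.

No truncation is needed if the range of $\nu$ lies in $(0,1)$. Suppose the mass of the largest level, indexed by $L$, tended to zero along a sequence of parameters. The Kuhn–Tucker inequality and Fatou's lemma would give $E[\kappa_L/\max_{y<L}\kappa_y]\le1$ under a limiting GG law. But the ratio grows exponentially in $x$, so this expectation is infinite. The same argument applies to the smallest level, and (A3) follows.

In the untruncated scale family the score is unbounded and $\psi_\theta$ is bounded, so $I_s<I_c$ wherever $I_c>0$. Applying (3) to ever finer fixed quantizers shows that $I(X;\theta)$ is asymptotically at least the second term of (3) with $I_c$ in place of $I_s$. Gray's upper bound therefore overstates the price.

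As an example take the levels $-1,0,1$ and a fixed $\nu<1$. The mass at level $0$ is less than one, and tends to one as the source concentrates at zero. On some interval of scales it is therefore positive with non-zero derivative. Condition (A4) holds when $\theta$ parameterizes a bounded part of that interval diffeomorphically. Every even $u$ is proportional to $\partial_\theta\log q_\theta$, and $w>0$. So, with the right step size, a rule that *widens* its model after each zero has the same optimal limit as one that narrows it.

*Gaussian coefficients.* Here the restriction to finitely many levels can be removed.

**Proposition 4.1** *Let $p_\theta=N(0,V(\theta))$, where $\log V$ is bounded and has bounded first and second derivatives. Let $\rho(x,y)=(x-y)^2$ with $y\in\mathbb R$, and put $D_0=1/(2s)$. Then the conclusions of Theorem 2.1 hold with*

$$\mathrm{tr}\,I_s^\alpha=\big(\tfrac12|\nabla\log V|^2\big)^\alpha\,1_{\{V>D_0\}}.$$

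**Proof:** See Appendix, part D.

The full lossless price is paid wherever the variance exceeds the water level $D_0$, and nothing is paid elsewhere.

## 5 Concluding Remarks

For the sources studied here, forward and backward adaptation have the same leading price, and no code has a smaller one. In the recursive setting of Section 3, the price changes slowly with the step size and can be entirely unaffected by the direction of the update. These statements give an exact form to the insensitivity observed in [13].

Two restrictions remain. Except for a fixed quantizer, our codes use unrestricted search; the converse applies to symbol-by-symbol encoders, but we do not claim that they attain it. Also, continuous reproduction alphabets are covered only in the Gaussian case. For other sources the optimal levels can move with $\theta$, and the formula may change.

## Appendix

We shall use the identity

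$$\frac1{2(2\pi)^d}\int_{\mathbb R^d}\log(1+x|\omega|^{-2\beta})\,d\omega=c_{d,\beta}\,x^\alpha\qquad(x\ge0).\tag{5}$$

### A. The converse in Theorem 2.1

We first treat a small window.

**Lemma A.1** *Let $\theta_0$ be regular. For $\ell\to\infty$, take points $\theta'_1,\dots,\theta'_\ell$ with $\max_t|\theta'_t-\theta_0|\to0$. Take uniformly bounded vectors $\varphi_t$ of fixed dimension with $\ell^{-1}\sum_t\varphi_t\varphi_t^T\to\Lambda$. Let $\theta_t=\theta'_t+\xi\varphi_t/\sqrt\ell$, where $\xi$ is a matrix of independent standard normal variables. Given $\xi$, let the $X_t\sim p_{\theta_t}$ be independent. Then $\Delta_\ell=\mathcal J(X)-E\sum_tJ(\theta_t)$ is non-negative, and*

$$\liminf\Delta_\ell\ge\tfrac12\log\det(1+I_s(\theta_0)\otimes\Lambda).$$

**Proof:** Let $P$ be the law of $(\xi,X,Y)$ under an optimal channel. Make $W_\theta(\cdot|y)$ a probability by placing its missing mass at an extra point, where all test functions are set to zero.

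Define a second law $\tilde P$. Under it, $\xi$ and $Y$ are independent with their $P$-marginals. Given both, the $X_t\sim W_{\theta_t}(\cdot|Y_t)$ are independent. Then

$$\log\frac{dP}{d\tilde P}=\log\frac{P(Y|X)}{P(Y)}+\sum_t\big[s\rho(X_t,Y_t)+\log Z_{\theta_t}(X_t)\big].$$

Hence $\Delta_\ell=\mathrm{KL}(P\|\tilde P)\ge0$. We pass to a subsequence attaining the lower limit, and may assume that $\Delta_\ell$ is bounded. We shall find a statistic that is informative about $\xi$ under $P$ and asymptotically independent of $\xi$ under $\tilde P$.

*Step 1.* Let $\delta_t(y)$ be any deterministic, uniformly bounded array with $\sum_yq_{\theta'_t}(y)\delta_t(y)=0$. We claim that

$$\ell^{-1}\sum_t\delta_t(Y_t)\to0\quad\text{in probability.}\tag{6}$$

By (A2) there are uniformly bounded linear combinations $h_t$ of the functions $\kappa_y/Z_{\theta'_t}$ such that $\int h_tW_{\theta'_t}(\cdot|y)=\delta_t(y)$ for all $y$. Averaging over $y$ gives $E_{\theta'_t}h_t=0$. Therefore $\ell^{-1}\sum_th_t(X_t)\to0$ under $P$.

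For $\eta>0$ consider the event

$$\mathcal B=\Big\{|\xi|\le\ell^{1/4},\ \Big|\sum_t[h_t(X_t)-\delta_t(Y_t)]\Big|>\eta\ell\Big\}.$$

Proposition 2.1(ii) and Hoeffding's inequality give $\tilde P(\mathcal B)\le2e^{-c\ell}$. Thus $P(\mathcal B)\le(\Delta_\ell+\log2)/\log(1/\tilde P(\mathcal B))\to0$, which proves (6).

*Step 2.* Put

$$f_t=\sum_y\nabla q_{\theta_0}(y)\frac{\kappa_y}{Z_{\theta'_t}},\qquad T=\ell^{-1/2}\sum_tf_t(X_t)\varphi_t^T .$$

For every $a$ near $\theta_0$ we have $M_y(a)=1$ on the support of $q_{\theta_0}$. This gives the exact identity

$$\sum_yq_{\theta'_t}(y)\int f_tW_a(\cdot|y)=\sum_y\nabla q_{\theta_0}(y)M_y(a)=0.\tag{7}$$

In particular $E_{\theta'_t}f_t=0$. Also $f_t\to\psi_{\theta_0}$ uniformly. By (A1), Proposition 2.1(iii) and the Lindeberg theorem, under $P$,

$$(\xi,T)\Rightarrow(\xi,\ I_s(\theta_0)\xi\Lambda+G),$$

where $G$ is centered normal, independent of $\xi$, with covariance $I_s(\theta_0)\otimes\Lambda$. The mutual information of this limiting pair is the bound in the lemma.

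*Step 3.* Under $\tilde P$, given $(\xi,Y)$, couple each $X_t$ maximally with $X'_t\sim W_{\theta'_t}(\cdot|Y_t)$, independently over $t$. Let $T'$ be the statistic computed from $X'$. It is independent of $\xi$.

Given $(\xi,Y)$, the entries of $T-T'$ have variance $O(|\xi|/\sqrt\ell)$. The conditional mean is $\ell^{-1}\sum_t\delta_t(Y_t)$, where

$$\delta_t(y)=\sqrt\ell\int f_t\,[W_{\theta_t}-W_{\theta'_t}](\cdot|y)\ \varphi_t^T .$$

For fixed $\xi$ this array is bounded, and by (7) it is centered for large $\ell$. Since $Y$ is independent of $\xi$ and has its $P$-law, (6) applies. Hence $T-T'\to0$ in $\tilde P$-probability.

Compactify the range of $T$ by one point. Along a subsequence, the $\tilde P$-law of $(\xi,T)$ converges to a product law. Relative entropy decreases under maps and is jointly lower semicontinuous. The relative entropy of a joint law from any product law is at least its mutual information. Step 2 now gives the lemma. ∎

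We next extract independent windows from the field. Fix $\eta>0$. Let $e_j$, $j\in\mathbb Z^d$, be the real orthonormal trigonometric basis. Take a smooth $\chi$ supported in $(0,1)^d$, with $0\le\chi\le1$ and $\int\chi^2\ge1-\eta/2$. For an integer $B$ and $i\in\{0,\dots,B-1\}^d$, put $f_{ij}(z)=\chi(Bz-i)e_j(Bz)$.

There is a constant $A$, independent of $B$, such that every finite sum $f=\sum c_{ij}f_{ij}$ satisfies

$$\sum_m(A+|2\pi m/B|^2)^\beta|\hat f(m)|^2\le(1+\eta)B^{-d}\sum_{i,j}(A+|2\pi j|^2)^\beta c_{ij}^2 .\tag{8}$$

With exponent $0$ in place of $\beta$, this holds because the windows are disjoint. With an even integer exponent $2l\ge\beta$, the left side again splits over windows. Leibniz's rule gives, for $g$ on the unit torus,

$$\|(A-\nabla^2)^l(\chi g)\|_2\le(1+CA^{-1/2})\|(A-\nabla^2)^lg\|_2,$$

which proves this case for large $A$. Interpolation between weighted $\ell^2$ spaces [22] gives (8).

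For large $B$ we have $S(m)\ge\sigma^2(1+\eta)^{-1}(AB^2+|2\pi m|^2)^{-\beta}$ for all $m$. Set

$$\tau_j^2=\sigma^2(1+\eta)^{-2}B^{d-2\beta}(A+|2\pi j|^2)^{-\beta}.$$

By (8), the map $(c_{ij})\mapsto\sum c_{ij}\tau_jf_{ij}$ is a contraction from $\ell^2$ into the Cameron–Martin space, whose squared norm is $\sum_m|\hat f(m)|^2/S(m)$. Its adjoint is then a contraction too. So, for independent standard normal $\xi_{ij}\in\mathbb R^k$, the field

$$\theta''=\sum_i\sum_{|j|\le R}\tau_j\xi_{ij}f_{ij}$$

has covariance at most that of $\theta$. On the grid we may thus write $\theta=\theta'+\theta''$, with $\theta'$ independent of the $\xi_{ij}$.

Given $\theta'$, the data $X^{(i)}$ in different windows are independent. For every channel,

$$I(X;Y)\ge I(X;Y|\theta')\ge\sum_iI(X^{(i)};Y^{(i)}|\theta').$$

Hence $\mathcal J(X)-nEJ$ is at least the sum of the expected window excesses given $\theta'$.

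Fix $h>0$ and take $B=\lfloor(\sigma^2n)^{1/2\beta}/h\rfloor$. Each window has $\ell\sim n/B^d\to\infty$ sites. It has the form of Lemma A.1, with

$$\Lambda_{jj'}=\sqrt{\lambda_j\lambda_{j'}}\,\Omega_{jj'},\qquad \Omega_{jj'}=\int\chi^2e_je_{j'},\qquad\lambda_j=\frac{h^{2\beta}}{(1+\eta)^2(A+|2\pi j|^2)^\beta}.$$

The convergence to $\Lambda$ is uniform over windows. We have $0\le\Omega\le1$ and $\Omega_{jj}\ge1-\eta$. Jensen's inequality in an eigenbasis of $\Omega^{1/2}\mathrm{diag}(\lambda)\Omega^{1/2}$ gives

$$\log\det(1+x\Lambda)\ge\sum_j\Omega_{jj}\log(1+x\lambda_j)\qquad(x\ge0).$$

Let $\theta_0$ be the value of $\theta$ at one site of a window. Its law is a fixed non-degenerate Gaussian, so it is almost surely regular. The maximum of $|\theta'_t-\theta_0|$ over that window tends to zero in probability, uniformly in the choice of window. Lemma A.1 and Fatou's lemma give

$$\liminf\frac{\mathcal J(X)-nEJ}{(\sigma^2n)^\alpha}\ge\frac{1-\eta}{2h^d}\sum_{|j|\le R}E\log\det(1+\lambda_jI_s(\theta(0))).$$

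Let $R\to\infty$, then $h\to\infty$, then $\eta\to0$. By (5), the right side tends to $c_{d,\beta}E\,\mathrm{tr}\,I_s^\alpha$. ∎

### B. Achievability in Theorem 2.1

By the Gibbs variational inequality, the cost (2) of the Bayes rule is at most (1) for every channel. It is also at least $\mathcal J(X)$. So it suffices to bound (1). By convexity of relative entropy, we may let the law of $a$ depend on $\theta$ as well as on $X$.

Fix $\delta,\eta>0$. Let $\theta^-$ consist of finitely many low Fourier modes of the field. Let $H$ be a mollification of $I_s$, and put $H_t=H(\theta^-_t)$. Choose these so that $E|H_t-I_s(\theta_t)|^2\le\eta^2$. In this part, $C$ may depend on $\delta$ but not on $\eta$. The terms $O(1)$ and $o(\cdot)$ may depend on both.

Let $\mathbf H$ and $\mathbf I$ be block diagonal with blocks $H_t$ and $I_s(\theta_t)$. Let $K$ be the covariance of $(\theta_t)$. Put

$$F=\mathbf H+\delta,\qquad\Gamma=(K^{-1}+F)^{-1},\qquad\text{so that}\quad\Gamma K^{-1}\Gamma+\Gamma F\Gamma=\Gamma .\tag{9}$$

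With $\Psi_t=\psi_{\theta_t}(X_t)$, choose

$$a=\bar a+\zeta,\qquad\bar a=\Gamma(F\theta+\Psi),\qquad\zeta\sim N(0,\Gamma)\text{ given }(\theta,X).$$

Then $e=a-\theta=-\Gamma K^{-1}\theta+\Gamma\Psi+\zeta$.

*Moments.* The eigenvalues of $K$ are $n\sum_{m'\equiv m\,(\mathrm{mod}\,N)}S(m')\asymp n(1+|m|)^{-2\beta}$ for $m\in(-N/2,N/2]^d$. Since $\delta\le F\le C$, the blocks $\Gamma_{tt}$ have eigenvalues of order $r=n^{\alpha-1}$.

Write $e=e^\circ-\Gamma K^{-1}\theta^-$. The variable $e^\circ_t$ is the sum of two conditionally Gaussian terms and a weighted sum of conditionally independent, bounded, centered terms. By (9), $E|e^\circ_t|^4\le Cr^2$.

The variable $\Xi=(\theta^-)^TK^{-1}\theta^-$ is dominated by a chi-square variable with a fixed number of degrees of freedom. By (9),

$$|(\Gamma K^{-1}\theta^-)_t|^2\le Cr\,\Xi,\qquad|\Gamma K^{-1}\theta^-|^2\le\Xi/\delta .$$

In particular, $e_t/\sqrt r$ has bounded fourth moments.

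*The second stage.* Given $\theta$, the variable $e'_t=e_t-\Gamma_{tt}\Psi_t$ is independent of $X_t$. Therefore

$$E\log\frac{Z_{\theta_t}(X_t)}{Z_{a_t}(X_t)}=ED(\theta_t,\theta_t+e'_t)-\int_0^1E\,\psi_{\theta_t+e'_t+\tau\Gamma_{tt}\Psi_t}(X_t)^T\Gamma_{tt}\Psi_t\,d\tau .$$

By Proposition 2.1 and the moment bound, the first term is $\frac12Ee_t^TI_s(\theta_t)e_t+o(r)$.

In the second term, the subscript of $\psi$ is within $O_P(\sqrt r)$ of $\theta_t$. Because of $\zeta_t$, its density given $(\theta,X)$ is at most $Cr^{-k/2}$. Also $\theta_t$ is almost surely a Lebesgue point of the bounded function $\nabla q$. The integral is therefore $E\,\mathrm{tr}\,\Gamma_{tt}I_s(\theta_t)+o(r)$.

Both estimates are uniform in $t$, since $\theta_t$ has a fixed law. The second term of (1) thus exceeds $nEJ$ by

$$\tfrac12Ee^T\mathbf Ie-E\,\mathrm{tr}\,\Gamma\mathbf I+o(n^\alpha).\tag{10}$$

Replacing $\mathbf I$ by $\mathbf H$ in (10) changes it by at most $C\eta n^\alpha+O(1)$, by the moment bounds and Cauchy–Schwarz. The same holds for replacing $\mathrm{Cov}(\Psi|\theta)=\mathbf I$ by $\mathbf H$ in the traces that arise below, since $\Gamma\mathbf H\Gamma$ and $\Gamma K^{-1}\Gamma$ are at most $\Gamma$.

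Now $\mathbf H\le F$ and $E[\theta\theta^T|\theta^-]\le K+\theta^-(\theta^-)^T$, where the last term contributes $O(1)$. Up to these errors, $Ee^T\mathbf He$ is at most

$$E\,\mathrm{tr}\,\mathbf H(\Gamma K^{-1}\Gamma+\Gamma F\Gamma+\Gamma)=2E\,\mathrm{tr}\,\mathbf H\Gamma .$$

So (10) is at most $C\eta n^\alpha+o(n^\alpha)$.

*The first stage.* The relative entropy of $N(\bar a,\Gamma)$ from $\Pi$ is

$$\tfrac12\big[\log\det(1+KF)-\mathrm{tr}\,\Gamma F+\bar a^TK^{-1}\bar a\big].$$

The matrix $\Gamma F$ is a contraction in the $K^{-1}$ norm, so $\theta^-$ again contributes $O(1)$. Up to the same errors, $E\bar a^TK^{-1}\bar a$ is at most

$$E\,\mathrm{tr}\,K^{-1}\Gamma(FKF+F)\Gamma=E\,\mathrm{tr}\,\Gamma F .$$

Thus (1) is at most $nEJ+\frac12E\log\det(1+KF)+C\eta n^\alpha+o(n^\alpha)$.

*The determinant.* Given $\theta^-$, the blocks of $F$ sample a fixed continuous function $F(z)$. Take a smooth partition $\sum_i\chi_i^2=1$, with each $\chi_i$ supported in a cube of small side $h$. The cubes can be chosen with total volume arbitrarily near one. Choose constant matrices $F_i\ge F(z)$ on cube $i$. Monotonicity and subadditivity of $\log\det(1+\cdot)$ give

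$$\log\det(1+KF)\le\sum_i\log\det\big(1+(\chi_iK_0\chi_i)\otimes F_i\big),$$

where $K_0$ is the covariance of one component.

Apply Hadamard's inequality in the discrete Fourier basis of cube $i$, which has $N'\sim hN$ sites per side. The diagonal entry of $\chi_iK_0\chi_i$ at frequency $j$ is a weighted sum of the eigenvalues of $K_0$. The weights total at most one. They decay faster than any power of the distance modulo $N$ from $jN/N'$, because $\chi_i$ is smooth. So the entry is always at most a constant times $n(1+|j|)^{-2\beta}$. For $|j|\asymp n^{1/2\beta}$ it is at most $(1+o(1))\sigma^2n|2\pi j/h|^{-2\beta}$.

By (5), half the $i$-th determinant term is at most $c_{d,\beta}h^d(\sigma^2n)^\alpha\,\mathrm{tr}\,F_i^\alpha+o(n^\alpha)$. Refine the partition, and use the bound $\log\det(1+KF)\le Cn^\alpha$ to take expectations. This gives

$$\tfrac12E\log\det(1+KF)\le c_{d,\beta}(\sigma^2n)^\alpha E\,\mathrm{tr}(H_t+\delta)^\alpha+o(n^\alpha).$$

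Let $\eta\to0$ and then $\delta\to0$. ∎

### C. Proof of Theorem 3.1

We view the sum in (2) as a control problem in which the future data are known (cf. [7]), and use a quadratic potential.

Fix a path of the field. It is bounded, and almost surely $|\theta_{t+j}-\theta_t|\le C(j\varepsilon^2)^{0.499}$. Constants may depend on the path, and expectations are conditional on it. Write $I=I_s$ and

$$\gamma=\sqrt{b^2+Iw},\qquad P^*=\frac I{b+\gamma},\qquad R(P)=I-2bP-wP^2 .$$

The function $R$ is concave, positive on $[0,P^*)$ and negative beyond $P^*$. Also $b+wP^*=I/P^*-b=\gamma$. Take $P=(1\pm\eta)P^*$, with $\eta$ so small that $g=I/P-b$ and $b+wP$ are positive along the path.

A subscript $t$ means evaluation at $\theta_t$ and $X_t$. Let $v_a(X)$ and $\tilde w_a(X)$ be the mean and variance of $u_a(Y)$ under the law $q_a(y)\kappa_y(X)/Z_a(X)$. Put $v'=\partial_av_a$ and $h=-\partial_a^2\log Z_a$. Since $E_av_a=0$ for all $a$, Proposition 2.1 gives

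$$E\psi_t=Ev_t=0,\quad Eh_t=I_t,\quad Ev'_t=-b_t,\quad Ev_t\psi_t=b_t,\quad E\tilde w_t=w_t .$$

Define a filter that runs backward in time, with $\mu_{n+1}=0$ and

$$\mu_t=(1-\varepsilon g_t)\mu_{t+1}+\varepsilon(\psi_t/P_t-v_t)+\theta_{t+1}-\theta_t .\tag{11}$$

Then $x_t=a_t-\theta_t-\mu_t$ satisfies

$$x_{t+1}-x_t=\varepsilon\big[u_{a_t}(y_t)-v_t+\psi_t/P_t-g_t\mu_{t+1}\big].\tag{12}$$

*The good event.* Cut time into blocks with lengths between $\ell$ and $2\ell$, where $\ell=\lceil\varepsilon^{-1/4}\rceil$. With probability at least $1-n^{-2}$, the following all hold.

- $|\mu_t|\le\varepsilon^{0.49}$ for every $t$.
- The centered block sums of $\psi_t$, $h_t$, $v'_t$ and $\tilde w_t$ are at most $\varepsilon^{-0.01}\sqrt\ell$ in absolute value. The same is true with the powers of $P_t$ used below as weights.
- The centered block averages of $\log(Z_{\theta_t}/Z_a)(X_t)$ are $o(1)$, uniformly in $a$.

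These follow from Hoeffding's inequality, with a finite net of vectors $q_a$ for the last. The part of (11) driven by $\theta$ is bounded by summation by parts. By (A3), the complement of this event contributes $o(1)$ to the cost. We work on the good event.

*A change of measure.* Fix a small $x_0>0$. Let $\tau(x)\in[0,1]$ be smooth and even, equal to one for $|x|\le x_0$ and to zero for $|x|\ge2x_0$. Put

$$\Phi_t(x)=\varepsilon^{-1}P_t\int_0^x\tau(z)z\,dz .$$

Define $G_t(a_t)$ as the number that makes

$$\pi_t(y_t|a_t)=\frac{q_{a_t}(y_t)\kappa_{y_t}(X_t)}{Z_{\theta_t}(X_t)}\exp\{G_t(a_t)-\Phi_{t+1}(x_{t+1})+\Phi_t(x_t)\}$$

a probability in $y_t$. By telescoping, $C(Q_u|\theta)-\sum_tJ(\theta_t)$ is the mean over $X$ of

$$\mathcal E=-\log E_\pi\exp\Big\{-\sum_tG_t(a_t)+\Phi_{n+1}(x_{n+1})-\Phi_1(x_1)\Big\}.\tag{13}$$

Here $\Phi_1(x_1)=o(\sqrt n)$ and $0\le\Phi_{n+1}\le Cx_0^2\sqrt n$.

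*Expansion.* Consider a block that starts with $|x|\le x_0/2$, and write $e_t=x_t+\mu_t$. Expand $\log Z_a$ to second order, and the logarithmic moment generating function of (12) to its second cumulant. This gives

$$G_t=-\mu_t\psi_t+\frac{\varepsilon}2\Big(P_t\tilde w_t+\frac{\psi_t^2}{P_t}\Big)+\frac{h_te_t^2}2+P_tv'_tx_te_t-P_tg_tx_t\mu_t-\frac{P_t^2\tilde w_tx_t^2}2+\frac{P_{t+1}-P_t}{2\varepsilon}x_t^2$$

with remainder $O(|x_t|^3)+o(x_t^2+\varepsilon)$.

In the block sum, we may replace the coefficients of the quadratic terms by their means and drop the last term. Indeed, within a block $x_t$ and $\mu_t$ change by $O(\varepsilon^{0.74})$, whatever the $y_t$ are. The centered coefficients, and also $(P_{t+1}-P_t)/\varepsilon$, are $O(\varepsilon^{-0.01})$ and have block averages $O(\varepsilon^{0.115})$. With $z=|x_t|+\varepsilon^{0.49}$, the error per site is

$$O(\varepsilon^{0.115}z^2+\varepsilon^{0.73}z)=o(x_t^2+\varepsilon).$$

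The terms in $x_t\mu_t$ then cancel, because $I=P(b+g)$. Uniformly in $y$,

$$\sum_{\rm block}G_t=\sum_{\rm block}\Big[c_t+\tfrac12R_t(P_t)x_t^2+O(|x_t|^3)+o(x_t^2+\varepsilon)\Big],\tag{14}$$

where

$$c_t=\tfrac12I_t\mu_t^2-\mu_t\psi_t+\tfrac12\varepsilon(P_t\tilde w_t+\psi_t^2/P_t).$$

The variable $c_t$ does not depend on $y$. It is always $O(1)$, and it is $o(1)$ on the good event.

*Upper bound.* Take $P=(1+\eta)P^*$. Under $\pi$, the block average of the conditional means of the bracket in (12) is $-(b+wP)x+O(x^2)+o(1)$. By Azuma's inequality, the block averages of its martingale part are all $o(1)$, with $\pi$-probability at least $1/2$.

On that event, for small $x_0$, a block starting in $x_0/4\le|x|\le x_0/2$ moves $x$ toward zero. Any block moves $x$ by $o(1)$, and $x_1\to0$. So every block starts in $|x|\le x_0/2$. Since $R(P)<0$, (13) and (14) give

$$\mathcal E\le\sum_tc_t+o(\sqrt n).$$

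*Lower bound.* Take $P=(1-\eta)P^*$, a small $x_0$, and any sequence $y$. There are three kinds of blocks, according to the starting value of $x$.

If $|x|\le x_0/2$, then (14) and $R(P)>0$ give $\sum G_t\ge\sum(c_t-o(\varepsilon))$ over the block.

If $x_0/2<|x|\le3x_0$, the same expansion, now with errors $o(1)$, shows that $G_t$ has block average

$$\tfrac12R(\tau(x)P)x^2+O(|x|^3)+o(1).$$

This is bounded below by a positive constant, since $R(\tau P)\ge\min(I,R(P))$.

If $|x|>3x_0$, the potential is flat. The block average of $G_t$ is that of $D(\theta_t,a_t)$, plus $o(1)$. By Proposition 2.1(ii) and (A4), this too is bounded below by a positive constant.

In the last two cases the block sum of $G_t$ exceeds that of $c_t$. Hence

$$\mathcal E\ge\sum_tc_t-Cx_0^2\sqrt n-o(\sqrt n).$$

*The mean of $\sum c_t$.* Since $\mu_{t+1}$ is independent of $X_t$, we have $E\mu_t\psi_t=\varepsilon g_t$. Put $U'=E(\psi/P-v)^2$. By (11), $\mathrm{Var}\,\mu_t=\varepsilon U'_t/(2g_t)+o(\varepsilon)$, except at $o(n)$ final sites where it is $O(\varepsilon)$.

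For the means $\bar\mu_t=E\mu_t$ we claim that, in probability over the field,

$$n^{-1/2}\sum_tI_t\bar\mu_t^2\to\int_0^1\frac{\sigma^2I}{2g}(\theta(z))\,dz .\tag{15}$$

For a constant $g_0>0$, let $\mu^0$ be the periodic solution of $\mu^0_t=(1-\varepsilon g_0)\mu^0_{t+1}+\theta_{t+1}-\theta_t$. It is a stationary Gaussian sequence. Its spectral weights are $O(1/(n+m^2))$ for $|m|\le n/2$, and are asymptotic to $\sigma^2/(ng_0^2+4\pi^2m^2)$ for $|m|\asymp\sqrt n$. So its variance is asymptotic to $\varepsilon\sigma^2/(2g_0)$, and its sum of squares over any interval has variance $O(\sqrt n)$. This proves the analogue of (15) for $\mu^0$ on each fixed subinterval of $[0,1]$.

On a subinterval where $|g_t-g_0|\le\delta$, subtracting the two recursions gives

$$\|\bar\mu-\mu^0\|_2\le C\delta\|\mu^0\|_2+O(\varepsilon^{-0.01}).$$

It suffices to use rational $g_0$ and rational endpoints. Approximating $g$ and $I$ by step functions along the path then proves (15).

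We conclude that

$$n^{-1/2}\sum_tEc_t\to\int_0^1\Big[\frac{I(\sigma^2+U')}{4g}-g+\frac12\Big(Pw+\frac IP\Big)\Big]dz .$$

At $P=P^*$ we have $g=\gamma$, $Pw+I/P=2\gamma$, and $U'=I/P^2-2b/P+Ev^2=w+Ev^2=U$. Let $x_0\to0$ and then $\eta\to0$ in the two bounds. This gives (4). ∎

### D. Proof of Proposition 4.1

Put $\bar V=\max(V,D_0)$ and $q_\theta=N(0,\bar V-D_0)$. Then $Z_\theta$ is $\sqrt{2\pi D_0}$ times the $N(0,\bar V)$ density. If $V\ge D_0$, then $W_\theta(\cdot|y)=N(y,D_0)$. Otherwise its mass is $\exp\{y^2(V-D_0)/(2D_0^2)\}\le1$. Thus $q_\theta$ is optimal, and almost everywhere

$$\psi_\theta(x)=\tfrac12(x^2/V-1)\,\nabla\log V\ 1_{\{V>D_0\}}.$$

In Lemma A.1, the identity $\Delta_\ell=\mathrm{KL}(P\|\tilde P)\ge0$ is unchanged, and settles the case $V(\theta_0)\le D_0$. If $V(\theta_0)>D_0$, let $f_t$ be the score at $\theta'_t$. The limit in Step 2 follows from Lyapunov's theorem. In Step 3, $X=X'$ with probability tending to one, because $W_\theta$ does not depend on $\theta$ near $\theta_0$. The rest of part A is unchanged.

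For part B, Jensen's inequality and $E_a(Z_\theta/Z_a)\le1$ give

$$0\le D(\theta,a)\le\mathrm{KL}(p_\theta\|p_a)\le C|V(a)-V(\theta)|^2 .$$

The quadratic expansion of $D$ is clear where $V\ne D_0$. It holds almost everywhere on $\{V=D_0\}$ by this bound, since $\nabla V=0$ almost everywhere on that set. The variables $\Psi_t$ have bounded moments of all orders, and

$$|\psi_a(x)-\psi_\theta(x)|\le C(1+x^2)\big(|\nabla\bar V(a)-\nabla\bar V(\theta)|+|a-\theta|\big).$$

The fourth-moment bound therefore still holds. By Cauchy–Schwarz, so does the Lebesgue point argument, with $\nabla\bar V$ in place of $\nabla q$. These are the only places where part B used the boundedness of $\psi$. ∎
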